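# The Optimal Learning Curve of Nonlinear SVM Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear SVM solvers are compared by the test accuracy they reach for a given amount of work. We determine the best possible trade-off, up to logarithmic factors, for data that the Gaussian kernel separates with margin $\gamma$. When kernel evaluations and random feature evaluations are both counted, test error $p$ costs $\tilde\Theta\big((1-2p)^2/(p\gamma^4)\big)$. This covers the curve from slightly better than guessing down to very small error.

The lower bound is all-or-nothing. On suitable data whose minority class has probability $p$, no solver with a smaller budget does noticeably better than always predicting the majority class. This holds for adaptive solvers with unlimited data, any form of predictor, and a single test point. The proof rests on a new change of measure for adaptively read entries of Gaussian Gram matrices.

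## 1 Introduction

A nonlinear support vector machine (SVM) predicts with the sign of $f(x)=\langle \mathbf w,\phi(x)\rangle+b$, where $\phi$ is the feature map of a kernel. We use the Gaussian kernel $k(x,x')=e^{-|x-x'|^2/2}$ on the unit sphere of $\mathbb R^d$, with $d$ arbitrary. A distribution has *margin* $\gamma$ if some such $f$ satisfies

$$yf(x)\ge\gamma\ \text{ almost surely},\qquad \|\mathbf w\|^2+b^2\le1. \tag{1.1}$$

Solvers reach the data in two ways. Decomposition methods [2], the kernel perceptron [3] and Nyström methods [5] evaluate the kernel. Random feature methods [6] evaluate random projections. The best known cost of test error $p$ is $O(1/(p\gamma^4))$ evaluations. It is achieved by the perceptron and, up to logarithms, by the stochastic batch perceptron of Cotter, Shalev-Shwartz and Srebro [4].

Ouyang and Gray [1] proposed stochastic Frank-Wolfe solvers, aiming at a cost independent of the number of examples. Their proof does not establish this. Its inequality (4.18) says that the dual optimum over the examples seen so far is at least the full optimum, whereas restricting a maximization can only lower its value. Their experiments, however, raise a basic question. They plot test accuracy against training time, they stress how early a solver becomes useful, and they report that kernel SGD stays at the majority-class accuracy on two unbalanced data sets. How early can *any* solver become useful?

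Earlier lower bounds concern other tasks. The closest is due to Cesa-Bianchi, Mansour and Shamir [7], who bound the optimization error of a kernel expansion on a fixed training set. Fernandez, Woodruff and Yasuda [8] bound the cost of approximating the ridge regression coefficients, and ask for bounds on predictive performance. Both constructions hide repeated points, which a single random projection would expose. Other results need very high accuracy [9], or count features rather than evaluations [10].

We show that the cost of test error $p$ is, up to logarithmic factors,

$$q^*=\frac{(1-2p)^2}{p\,\gamma^4}. \tag{1.2}$$

So $q$ evaluations buy an advantage of $\tilde\Theta(\gamma^2\sqrt q)$ over guessing when $q$ lies between about $\gamma^{-2}$ and $\gamma^{-4}$. Beyond that they buy an error of $\tilde\Theta(1/(\gamma^4q))$. The perceptron is optimal on the second part of the curve, and Section 3 gives an optimal algorithm for the first. Our main result, Theorem 4.2, says more than that error $p$ is costly. Below the budget (1.2), a solver cannot noticeably improve even on a constant classifier whose error is $p$.

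The difficulty is that kernel values are exact and are read adaptively. We hide the signal under Wishart matrices of many ranks, and these cannot be treated as independent noise. Brennan, Bresler and Huang [11] study when a fixed set of Wishart entries looks independent, and our budgets are far beyond that range. Instead we move the hidden vectors while keeping every answer unchanged. Paying only a second-order price for a configuration-dependent shift is an idea from Mermin-Wagner arguments [12][13]. Controlling a matrix through sign vectors of every support is in the spirit of [14]. The main new step is Lemma 4.2, which obtains this control for every adaptive algorithm.

## 2 The Evaluation Model

**DEFINITION 2.1.** *A learner with budget $q$ receives, free of charge:*

- *the labels of an infinite i.i.d. training sequence $(x_i,y_i)$, $i\ge1$;*
- *a test point $x_0$ from the same distribution;*
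- *$q$ independent frequencies $\omega_r\sim N(0,I_d)$.*

*It makes at most $q$ evaluations. Each returns the exact value of $x_i\cdot x_j$ or $x_i\cdot\omega_r$, with indices chosen in view of all earlier answers. It then guesses $y_0$. Its error is the probability that the guess is wrong. Memory, randomness and other computation are unrestricted.*

On the sphere, $x_i\cdot x_j$ determines every radial or dot-product kernel at every bandwidth. The model therefore contains SMO, Frank-Wolfe methods, kernel SGD, nearest neighbors, Nyström methods with landmarks chosen among the data, random features, and all their hybrids.

Throughout, we write

$$\eta=\tfrac12-p,\qquad n=\lceil 6/(p\gamma^4)\rceil,\qquad\lambda=\lceil\log_2n\rceil .$$

We assume that $\gamma$ is below a small absolute constant and that

$$0<p\le\tfrac12-\gamma,\qquad \gamma\le\lambda^{-14}. \tag{2.3}$$

The second condition only excludes values of $p$ that are exponentially small in a power of $1/\gamma$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-c\lambda^2})$ for an absolute constant $c>0$. It stays negligible when multiplied by a fixed power of $n$. The symbol $\lesssim$ hides an absolute constant.

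**THEOREM 2.1.** ([3]) *Under (1.1), the perceptron with features $(\phi,1)$ makes at most $2/\gamma^2$ mistakes. If it is stopped at a uniformly random time among $N$ examples, its expected error is at most $2/(\gamma^2N)$.*

Taking $N=\lceil2/(\gamma^2p)\rceil$ gives error $p$ with $O(1/(p\gamma^4))$ evaluations. This is $O(q^*)$ whenever $\eta\ge1/64$.

## 3 An Algorithm for the Early Part of the Curve

Now let $\gamma\le\eta\le1/64$. A *random feature* $\psi$ is the constant $1$ with probability $1/2$. Otherwise it is $\cos(\omega\cdot x+\theta)$, with a fresh frequency and a uniform phase. Then $\mathbb E\,\psi(x)\psi(x')=\frac12+\frac14k(x,x')$. By the standard description of the associated Hilbert space [6][10], the function in (1.1) can be written as

$$f(x)=\mathbb E_\psi[a(\psi)\psi(x)],\qquad\mathbb E\,a^2\le4. \tag{3.4}$$

Random projections are usually taken in numbers that preserve the margin [15]. We take far fewer, and search separately for rare features that are useful on their own. Let $T=64\eta/\gamma$ and $m=\lceil\lambda^2T^2\rceil$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$.

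**Algorithm 1** SCREEN-AND-FIT

1. Start a dictionary with $m$ random features.
2. For each $t=4\eta,8\eta,\ldots$ with $t\le1$, evaluate $\lceil\lambda^3t^2/\gamma^2\rceil$ new features on $\lceil\lambda^2/t^2\rceil$ new examples. Add to the dictionary the one with the largest absolute empirical correlation with $y$.
3. On $N=\lceil\lambda^2m/\eta^2\rceil$ new examples, find $g$ in the span of the dictionary with the least empirical hinge loss.
4. Output $+1$ with probability $(1+\operatorname{clip}g(x_0))/2$.

**THEOREM 3.1.** *Algorithm 1 makes $O(\lambda^6q^*)$ evaluations and has error at most $p$ on every distribution with margin $\gamma$.*

*Proof.* Step 2 costs $O(\lambda^6/\gamma^2)$ and step 3 costs $O(\lambda^6\eta^2/\gamma^4)$. Both are $O(\lambda^6q^*)$ because $\eta\ge\gamma$.

Split $a=a_1+a_2$ with $a_2=a\mathbf 1[|a|>T]$, and split $f=f_1+f_2$ accordingly. Then $|f_2|\le\mathbb E|a_2|\le4/T$. We claim that the span contains a function, independent of the examples in step 3, with expected hinge loss at most $1-3\eta+\mathrm{negl}$.

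*Case 1: $\mathbb E[yf_2(x)]\ge\gamma/2$.* Put $c(\psi)=\mathbb E[y\psi(x)]$, so that $\mathbb E[a_2c]\ge\gamma/2$. Features with $|c|\le4\eta$ contribute at most $16\eta/T=\gamma/4$. By Cauchy-Schwarz, $\mathbb E[c^2\mathbf 1[|c|>4\eta]]\ge\gamma^2/64$. Hence some $t$ in step 2 has
$$\Pr(|c|>t)\ge\gamma^2/(256\lambda t^2).$$
Except with negligible probability, such a feature is drawn and all estimates in that round are accurate to $t/8$. The selected feature then has $|c|\ge3\eta$, and one of $\pm\psi$ has hinge loss $1-|c|$.

*Case 2: $\mathbb E[yf_2(x)]<\gamma/2$.* Let $\hat f$ be the average of $a_1(\psi)\psi$ over the first $m$ features. By (1.1),
$$y\hat f(x)\ge Z:=\gamma-yf_2(x)+y(\hat f-f_1)(x),\qquad \mathbb EZ\ge\gamma/2 .$$
Bernstein's inequality gives $|(\hat f-f_1)(x)|\le1/T$ except with negligible probability. In that event $Z\le6/T$, since $\gamma\le1/T$, and so the hinge loss of $T\hat f/6$ is at most $1-TZ/6$. All these quantities are polynomially bounded in $n$. The expected loss is therefore at most $1-16\eta/3+\mathrm{negl}$, which proves the claim.

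The loss $1-y\operatorname{clip}g(x)$ is at most the hinge loss. Clipped functions from the span form a bounded class of pseudo-dimension at most $2m$. Its expected uniform deviation on $N$ examples is $O(\sqrt{m\log N/N})=O(\eta/\sqrt\lambda)$ [16]. Thus $\mathbb E[1-y\operatorname{clip}g(x)]\le1-2\eta$, and the error is half of this. ∎

## 4 Lower Bound Analysis

### 4.1 The Hard Distribution

Let $D=\lceil\gamma^{-2}\rceil$, and let $(w,w')$ be a uniformly random orthonormal pair in $\mathbb R^D$. Put $h=\min(2p,1-p)$. Each example has a *signal* $z\sim N(\mu,I_D)$, whose mean depends on its type.

| Type | Probability | Label | Mean $\mu$ |
|---|---|---|---|
| negative | $p$ | $-1$ | $\lambda v$, with $v$ a fresh uniform unit vector orthogonal to $w'$ |
| rare | $h$ | $+1$ | $\lambda w$ |
| common | $1-p-h$ | $+1$ | $\lambda w'$ |

Each example also carries *masks*, which are independent of its label. Put $d_\ell=\lambda^32^\ell$ and $r_\ell=\lambda d_\ell/D$. The *levels* are the integers $\ell\ge1$ with $r_\ell\le1$, and there are at most $\lambda$ of them. The mask at level $\ell$ is $\zeta^\ell=a^\ell+b^\ell$, where $a^\ell$ and $b^\ell$ are independent $N(0,I_{d_\ell})$ vectors. Set

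$$\bar x=\frac1{3\sqrt D}\Big(z,\ \big(\zeta^\ell/\sqrt{r_\ell}\big)_\ell\Big),\qquad x=\Big(\bar x,\ \sqrt{(1-|\bar x|^2)_+}\Big). \tag{4.5}$$

A learner that spends $k$ evaluations on a point may strip off its masks of dimension below $k$. The next masks remain, and we will use them.

Except with negligible probability, $|\bar x|\le1$ and $y((w+w')\cdot z-\lambda/2)\ge\lambda/4$. Condition each type on this event. On the sphere, $k(x,x')=e^{-1}\sum_j(x\cdot x')^j/j!$, so a linear function $v\cdot x$ has kernel norm at most $\sqrt e\,|v|$. The conditioned distribution therefore has margin at least $\lambda/(36\sqrt D)\ge\gamma$. The conditioning changes the law of $n$ examples negligibly, so we analyze the unconditioned law.

Let $q\le q^*$. The learner touches at most $2q$ training points, so we may give it a pool of $2q$ positive and $2q$ negative ones. These points, the test point $0$ and the frequencies are the *objects*. There are at most $n$ objects.

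Write a frequency as $(z,(\zeta^\ell/\sqrt2)_\ell,\omega')$, with $z\sim N(0,I_D)$ and masks as above. We fix the last coordinates $\omega'$ and the learner's coins. For a training point $i$ and an object $j$, define

$$G_{ij}=z_i\cdot z_j+\sum_\ell\frac{\zeta_i^\ell\cdot\zeta_j^\ell}{\rho_{\ell j}},\qquad
\rho_{\ell j}=\begin{cases}r_\ell,&j\text{ a data point},\\ \sqrt{2r_\ell},&j\text{ a frequency}.\end{cases}\tag{4.6}$$

We reveal every $G_{ii}$ for free and answer each evaluation with $G_{ij}$. These values determine the original answers. The *transcript* is everything the learner sees. A *configuration* is the collection of all $z_j$, $a_j^\ell$ and $b_j^\ell$.

### 4.2 Moving the Masks

**DEFINITION 4.1.** *For a training point $i$, let $N_i$ consist of $i$ and all objects evaluated with $i$, and let $k_i=|N_i|$. Let $\ell(i)$ be the least $\ell\ge1$ with $k_i\le2^\ell$. The point is light if $\ell(i)$ is a level, and heavy otherwise. Let $V_\ell$ be the set of light points with $\ell(i)=\ell$.*

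*A configuration is regular if, for every level $\ell$ and every set of at most $2^\ell$ objects, the Gram matrix of all their vectors $a_j^\ell/\sqrt{d_\ell}$ and $b_j^\ell/\sqrt{d_\ell}$ is within $1/100$ of the identity in operator norm.*

The singular values of a $d\times m$ standard Gaussian matrix, $m\le d$, lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [17]. Since $d_\ell=\lambda^32^\ell$, a union bound shows that irregularity has negligible probability.

Fix the sets $N_i$. For $i\in V_\ell$ we work at level $\ell$ and drop the superscript. Let $Z$ and $B$ have columns $\zeta_j$ and $b_j$ for $j\in N_i$. Let $b^*_{ij}$ be the columns of $B^*=B(Z^TB)^{-1}$. Given numbers $X_{ij}$ for $j\in N_i$, define

$$U_i=\sum_{j\in N_i}X_{ij}b^*_{ij},\qquad\Lambda_{ij}=(a_i+b_{ii}^*)\cdot b^*_{ij}. \tag{4.7}$$

All other entries of $X$ and $\Lambda$ are zero. We write $X_i$ and $\Lambda_i$ for rows, and put $\|U\|^2=\sum_i|U_i|^2$ and $\langle\Lambda,X\rangle=\sum_{ij}\Lambda_{ij}X_{ij}$.

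**LEMMA 4.1.** *Let $X(s)$ be piecewise continuous and not depend on the masks. Start at a regular configuration, and move each $a_i^{\ell(i)}$, for $i$ light, with velocity $U_i$. The following hold as long as every vector has moved by less than $1$.*

1. *For $i\in V_\ell$ and $j\in N_i$, we have $U_i\cdot\zeta_j^\ell=X_{ij}$. Also $|U_i|\le2|X_i|/\sqrt{d_\ell}$ and $|\Lambda_i|\le4$.*
2. *Let $J$ be the Jacobian determinant of the flow, multiplied by the ratio of the current to the initial Gaussian density of the $a$'s. Then $\frac d{ds}\log J=-\langle\Lambda,X\rangle$.*
3. *$\|\dot\Lambda\|_F\le\|U\|$, and*
$$|\langle\dot\Lambda,X\rangle|\le2\|U\|^2+\sum_\ell\Big|\sum_{i,j\in V_\ell}\Lambda_{ij}\,U_i\cdot U_j\Big|. \tag{4.8}$$

*Proof.* We have $\|Z^TB/d_\ell-I\|\le0.02+1.01\sqrt{2^\ell/d_\ell}\le0.1$. So the vector field is smooth and $\|B^*\|\le2/\sqrt{d_\ell}$. Moreover $Z^TB^*=I$ and $|a_i+b^*_{ii}|\le2\sqrt{d_\ell}$. This gives part 1.

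The $b$'s do not move, so $\dot B^*=-B^*\dot Z^TB^*$. In particular, changing only $a_i$ in a direction $v$ changes $U_i$ at rate $-(U_i\cdot v)b^*_{ii}$. The divergence of the field is therefore $-\sum_iU_i\cdot b^*_{ii}$. The log density changes at rate $-\sum_ia_i\cdot U_i$. Liouville's formula gives part 2.

The same derivative formula gives
$$\dot\Lambda_{ij}=b^*_{ij}\cdot\Big(U_i+\dot b^*_{ii}-\sum_{l\in N_i\cap V_\ell}\Lambda_{il}U_l\Big). \tag{4.9}$$
Put $\nu_i^2=\sum_{l\in N_i\cap V_\ell}|U_l|^2$. Then $|\dot b^*_{ii}|\le4\nu_i/d_\ell$, and so $|\dot\Lambda_i|\le12\nu_i/\sqrt{d_\ell}$. Each $l\in V_\ell$ lies in at most $2^\ell$ of the sets $N_i$, so
$$\sum_{i\in V_\ell}\nu_i^2\le2^\ell\sum_{l\in V_\ell}|U_l|^2 .$$
This proves $\|\dot\Lambda\|_F\le\|U\|$, and also $\sum_i|U_i||\dot b^*_{ii}|\le\|U\|^2$. Multiplying (4.9) by $X_{ij}$ and summing gives (4.8). ∎

### 4.3 A Bound That Survives Adaptivity

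We must now control the last term of (4.8). A union bound over all query graphs would be too expensive. We use instead the fact that the graph can be recomputed from the answers.

**LEMMA 4.2.** *Fix the signals and any learner. Except with negligible probability, every level $\ell$ and every set $S$ of training points satisfy*
$$\Phi:=\max_{\sigma,\sigma'\in\{\pm1\}^S}\ \sum_{i\in S\cap V_\ell}\ \sum_{j\in S}\sigma_i\Lambda_{ij}\sigma'_j\ \le\ \lambda^3|S|. \tag{4.10}$$

*Proof.* Fix $\ell$ and sets $S_1\subseteq S$ with $|S|=m\ge1$. Let $\Omega$ be the set of regular configurations with $S\cap V_\ell=S_1$ and $\Phi>\lambda^3m$. From each of them we run the following flow in stages, keeping the sets $N_i$ fixed.

At the start of a stage, let $\Phi_0$ be the current value of $\Phi$, and let $(\sigma,\sigma')$ be the first pair in a fixed order that attains it. Flow with $X_{ij}=-\sigma_i\sigma_j'$ for $i\in S_1$ and $j\in S\cap N_i$, and with all other entries zero. Inspect $\Phi$ at multiples of $1/n$. If an inspection before time $1$ finds $\Phi\ge2\Phi_0$, begin a new stage. Otherwise stop the whole process when this stage reaches time $1$.

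*The flow exists.* By Lemma 4.1, $\Phi\le4m\sqrt n$, so there are at most $\lambda$ stages. Also $|U_i|\le2\lambda^{-3/2}$, so no vector moves by more than $2\lambda^{-1/2}<1$.

*The flow gains weight.* The value $\Phi$ changes at rate at most $m\|\dot\Lambda\|_F\le mn$. Hence $\Phi\le2\Phi_0+m\le3\Phi_0$ throughout a stage.

Grothendieck's inequality [18] states that, for vectors of norm at most $1$,
$$\Big|\sum M_{ij}\,\alpha_i\cdot\alpha'_j\Big|\le2\max_{\sigma,\sigma'}\sum\sigma_iM_{ij}\sigma'_j .$$
Together with (4.8), it gives
$$|\langle\dot\Lambda,X\rangle|\le8\lambda^{-3}m+24\lambda^{-3}\Phi_0\le\Phi_0/2 .$$
The rate $-\langle\Lambda,X\rangle$ starts at $\Phi_0$, so it stays above $\Phi_0/2$ during the stage. Thus $J$ never decreases, and the last stage gives $J\ge e^{\lambda^3m/2}$.

*The flow can be inverted.* Call the list of sign vectors and stage durations the *itinerary*. There are $e^{O(\lambda^2m)}$ itineraries. By Lemma 4.1, an observed $G_{ij}$ with $i,j\in S$ changes at rate
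$$-\big(\sigma_i\sigma'_j\mathbf 1[i\in S_1]+\sigma_j\sigma_i'\mathbf 1[j\in S_1]\big)/r_\ell .$$
All other observed values stay fixed. So the total change of each observed entry is determined by its indices and the itinerary alone.

Given the final configuration and the itinerary, we can run the learner and subtract this change from each answer. By induction on the evaluations, this reproduces the original transcript. We recover the sets $N_i$ and can then reverse the flow.

For each itinerary, the map from initial to final configurations is therefore injective. It is the restriction of a diffeomorphism on each piece where the $N_i$ are constant, and its image has probability at most $1$. By change of variables, the part of $\Omega$ with that itinerary has probability at most $e^{-\lambda^3m/2}$.

Summing over itineraries, levels, $m$, and the at most $(2n)^m$ pairs $(S_1,S)$ gives a negligible total. ∎

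We will use a weighted form of (4.10). Let $\alpha_j$ and $\alpha'_j$ be vectors indexed by training points, both of norm at most $\beta_j$. Then

$$\Big|\sum_{i\in V_\ell}\sum_j\Lambda_{ij}\,\alpha_i\cdot\alpha_j'\Big|\le4\lambda^3\|\beta\|_\infty\|\beta\|_1. \tag{4.11}$$

To see this, keep each $\alpha_j$ and each $\alpha'_j$ independently with probability $\beta_j/\|\beta\|_\infty$, and divide it by that probability. The expected sum is unchanged, and all norms are at most $\|\beta\|_\infty$. The set $S$ of surviving indices has expected size at most $2\|\beta\|_1/\|\beta\|_\infty$. Now apply Grothendieck's inequality and (4.10).

### 4.4 The Masking Theorem

Fix a test signal with $|z_0|\le2\sqrt D$, means with $|\mu_j|\le\lambda$, a unit vector $u$, and numbers with $|\delta_j|\le\lambda^3$. Let $P_s$ be the law under which the training signals are independent $N(\mu_j+s\delta_ju,I_D)$ vectors. Masks and frequencies are as before. The *exposure* of a transcript is

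$$W=\|\delta\|_\infty\sum_j|\delta_j|\min(1,k_j/D). \tag{4.12}$$

The next theorem says, roughly, that $k$ evaluations of a point reveal a fraction $k/D$ of the information about its shift.

**THEOREM 4.1.** *For every learner, every measurable set $F$ of transcripts on which $W\le\lambda^{-20}$, and every $s\in[0,1]$,*
$$P_0(F)\le e^{s}P_s(F)+\mathrm{negl}. \tag{4.13}$$

*Proof.* Put $g_j=u\cdot z_j$, evaluated at the initial configuration. Let $\Omega$ be the set of configurations that are regular, satisfy (4.10), have $|g_j|\le2\lambda$ for all $j\ne0$, and produce a transcript in $F$. Then $P_0(F)\le P_0(\Omega)+\mathrm{negl}$.

A light point has $r_{\ell(j)}\le2\lambda^4k_j/D$ and $k_j\le D$. A heavy point has $k_j>D/(2\lambda^4)$. Hence

$$\sum_{j\text{ heavy}}\delta_j^2+\|\delta\|_\infty\sum_{j\text{ light}}r_{\ell(j)}|\delta_j|\le2\lambda^4W\le2\lambda^{-16}. \tag{4.14}$$

*A map that preserves the transcript.* We define a map $\mathcal T_s$ on $\Omega$ for $|s|\le\lambda^2$. It replaces $z_i$ by $z_i+s\delta_iu$ for each light $i$, and it leaves the other signals alone. It moves the masks by the flow of Lemma 4.1 with

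$$X_{ij}(s)=-\rho_{\ell(i)j}\,\delta_i\,(g_j+s\chi_{ij}\delta_j). \tag{4.15}$$

For light $j$, we set $\chi_{ij}=0$, $1$ or $2$ according as $\ell(j)$ is smaller than, equal to or larger than $\ell(i)$. For other objects the term $s\chi_{ij}\delta_j$ is absent.

If $i$ and $j$ are both light, then $z_i\cdot z_j$ changes at rate $\delta_ig_j+\delta_jg_i+2s\delta_i\delta_j$. Since $\chi_{ij}+\chi_{ji}=2$, the masks cancel this exactly in each observed $G_{ij}$, including the case $i=j$. If only $i$ is light, the rate is $\delta_ig_j$, and it is cancelled too. So $\mathcal T_s$ preserves the transcript. The transcript determines the $N_i$, so $\mathcal T_s$ is injective.

*The size of the motion.* Let $i\in V_\ell$. For $j\neq0$ we have $|X_{ij}|\lesssim\lambda^5\sqrt{r_\ell}\,|\delta_i|$. For the test point,
$$|X_{i0}|\le2r_\ell\sqrt D\,|\delta_i|=2\sqrt{r_\ell\lambda d_\ell}\,|\delta_i| .$$
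Since $k_i\le d_\ell/\lambda^3$, Lemma 4.1 and (4.14) give
$$|U_i|\lesssim\lambda^4\sqrt{r_\ell}\,|\delta_i|,\qquad\|U\|^2\lesssim\lambda^{-8}. \tag{4.16}$$
For $|s|\le\lambda^2$, the masks therefore move by $O(\lambda^{-2})$, and the flow exists. The matrix $\Lambda$ moves by less than $1$ in Frobenius norm. So (4.11) holds along the flow, with $5$ in place of $4$.

*The change of measure.* Let $K(s)$ be the logarithm of the Jacobian determinant of $\mathcal T_s$, plus the log $P_s$-density at the image, minus the log $P_0$-density at the starting point. Injectivity gives

$$P_s(\mathcal T_sA)=\int_Ae^{K(s)}\,dP_0\qquad\text{for measurable }A\subseteq\Omega. \tag{4.17}$$

The Jacobian is block triangular, and light signals move together with their means. Thus
$$K(s)=\sum_{j\text{ heavy}}\Big(s\delta_j(g_j-u\cdot\mu_j)-\tfrac12s^2\delta_j^2\Big)-\int_0^s\langle\Lambda,X\rangle ,$$
$$K''(s)=-\sum_{j\text{ heavy}}\delta_j^2-\langle\dot\Lambda,X\rangle-\langle\Lambda,\dot X\rangle .$$

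The first term of $K''$ is $O(\lambda^{-16})$ by (4.14).

For the second term, use (4.8). Apply (4.11) at each level with $\beta_i=O(\lambda^4\sqrt{r_\ell}\,|\delta_i|)$ on $V_\ell$. By (4.14), the total is $O(\lambda^{3+8-16})=O(\lambda^{-5})$.

For the third term, we have $\dot X_{ij}=-r_\ell\delta_i\chi_{ij}\delta_j$ when $i\in V_\ell$, and $\chi_{ij}$ depends only on $\ell$ and $j$. Apply (4.11) with $\beta_j=2|\delta_j|$ on the light points of level at least $\ell$. This gives
$$|\langle\Lambda,\dot X\rangle|\lesssim\lambda^3\|\delta\|_\infty\sum_{j\text{ light}}|\delta_j|\sum_{\ell\le\ell(j)}r_\ell\lesssim\lambda^{-13},$$
because the $r_\ell$ grow geometrically. We conclude that $|K''(s)|\le\lambda^{-4}$ for $|s|\le\lambda^2$.

*The first derivative.* Let $A$ be the part of $\Omega$ where $K'(0)<-1/2$. Since $K(0)=0$, we have $K(-\lambda^2)\ge\lambda^2/2-1/2$ on $A$. By (4.17) with $s=-\lambda^2$, the probability $P_0(A)$ is negligible.

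On $\Omega\setminus A$ we have $K(s)\ge-s$ for $s\in[0,1]$. Since $\mathcal T_s$ preserves transcripts, (4.17) gives $P_s(F)\ge e^{-s}P_0(\Omega\setminus A)$. This proves (4.13). ∎

### 4.5 The Majority-Class Plateau

We apply Theorem 4.1 twice. The first application shows that the learner cannot concentrate its budget on rare points.

**LEMMA 4.3.** *Let the test example be negative. If $p<1/10$, then except with negligible probability*
$$\sum_{j\text{ rare}}\min(1,k_j/D)\lesssim\lambda^{23}pq/D+\lambda^2. \tag{4.18}$$

*Proof.* Condition on $w$, $w'$, $z_0$ and the means of the negative training points. We may assume $|z_0|\le2\sqrt D$. Let $k^*=D/(2\lambda^{22})$, and fix a power of two $k$ with $1\le k\le k^*$.

List the positive points $j_1,j_2,\ldots$ in the order in which their sets $N_j$ reach size $k$, breaking ties by index. The $k_j$ of the positive points sum to at most $4q$, so the list has length at most $4q/k$. Let $Y_t$ indicate that $j_t$ exists and is rare.

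Take an event $A$ determined by $Y_1,\ldots,Y_{t-1}$. Fix a positive point $j$ and the types of all the others, and stop the learner when $|N_j|$ reaches $k$. Then $A\cap\{j_t=j\}$ is a set of transcripts of the stopped learner.

Changing $j$ from rare to common shifts one mean by $\sqrt2\lambda$. The exposure is $2\lambda^2k/D\le\lambda^{-20}$, so Theorem 4.1 applies with $s=1$. The prior odds of rare against common are at most $3p$. Averaging over the other types and summing over $j$ gives
$$\Pr(A,\ Y_t=1)\le9p\Pr(A)+\mathrm{negl}.$$

Choose $A$ to be the event $\Pr(Y_t=1\mid Y_1,\ldots,Y_{t-1})>10p$. Then $p\Pr(A)$ is negligible, and so is $\Pr(A)$, since $1/p\le n$. Outside these events, the Chernoff bound for conditional probabilities gives $\sum_tY_t\le60pq/k+\lambda^2$, except with probability $2^{-\lambda^2}$.

Finally, the left side of (4.18) is at most
$$\sum_k\frac{2k}{k^*}\,\#\{j\text{ rare}:k_j\ge k\},$$
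where $k$ runs over the powers of two up to $k^*$. This is $O(\lambda pq/k^*+\lambda^2)$. ∎

We can now prove the main result.

**THEOREM 4.2.** *Assume (2.3). For every learner with budget $q\le q^*/\lambda^{50}$, there is a distribution in dimension $O(\gamma^{-2})$, with margin $\gamma$ and $\Pr(y=-1)=p$, on which the learner's error is at least $p-\mathrm{negl}$.*

*Proof.* We average over $(w,w')$ and compare two cases: the test example is negative, or it is rare.

Let $e_1$ be the direction of the component of $z_0$ orthogonal to $w'$. Write
$$w=w(t)=te_1+\sqrt{1-t^2}\,e_2,$$
where $e_2$ is a unit vector orthogonal to $w'$ and $z_0$.

The triple $(w',z_0,e_2)$ has the same law in both cases. Indeed, given $w'$, the test mean is in either case $\lambda$ times a uniform unit vector orthogonal to $w'$. Given $(w',z_0)$, the vector $e_2$ is uniform by symmetry.

Condition on this triple, on the training types, and on the means of the negative training points. The two cases now differ only in the law of $t$, and $t$ affects only the means of the rare training points. In both cases, $|z_0|\le2\sqrt D$ and $|t|\le4\lambda/\sqrt D$ except with negligible probability.

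For two such values $t$ and $t'$, the rare means differ by $\lambda|w(t)-w(t')|\le16\lambda^2/\sqrt D$. This is the shift of Theorem 4.1 with $s=\eta$, with $\delta$ supported on the rare points, and with
$$\|\delta\|_\infty\le\bar\delta:=16\lambda^2/(\eta\sqrt D)\le\lambda^3 .$$
The last inequality uses $\eta\ge\gamma$. The exposure is at most
$$\bar W=\bar\delta^2\sum_{j\text{ rare}}\min(1,k_j/D).$$

If $p\ge1/10$, the sum is at most $4q/D$, so $\bar W\lesssim\lambda^4q/(\eta^2D^2)\lesssim\lambda^{-46}$.

If $p<1/10$, then $\eta\ge2/5$. When the test example is negative, Lemma 4.3 and $D\ge\lambda^{28}$ give, except with negligible probability,
$$\bar W\lesssim\lambda^{27}pq/D^2+\lambda^6/D\lesssim\lambda^{-22}.$$

Apply Theorem 4.1 to the transcripts with $\bar W\le\lambda^{-20}$ on which the learner outputs $\hat y=-1$. Averaging over $t$, $t'$ and the conditioning gives
$$\Pr(\hat y=-1\mid\text{negative})\le e^\eta\Pr(\hat y=-1\mid\text{rare})+\mathrm{negl}. \tag{4.19}$$

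Since $e^\eta\le1+2\eta=2-2p\le h/p$, the error is at least
$$p\big(1-\Pr(\hat y=-1\mid\text{negative})\big)+h\Pr(\hat y=-1\mid\text{rare})\ \ge\ p-\mathrm{negl}.$$
Some fixed pair $(w,w')$ attains at least this average. ∎

Theorem 4.2 may be applied with a somewhat larger minority probability, such as $p+p\eta/2$. This changes $q^*$ by only a constant factor, and the proof is unaffected by weakening $\eta\ge\gamma$ to $\eta\ge\gamma/2$. Hence error $p$ needs $\tilde\Omega(q^*)$ evaluations. With Theorems 2.1 and 3.1, this establishes (1.2).

## 5 Comparison with Soft-Margin Solvers

For non-separable data, the learning runtime obtained in [4] is $\tilde O(R^4(L+\epsilon)^3/\epsilon^4)$, where a predictor of norm $R$ has hinge risk $L$. That guarantee is stated for classification error. The plateau shows that the same expression is the optimal cost of hinge risk $L+\epsilon$, across noise levels.

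**COROLLARY 5.1.** *Let $R\ge2$, $0\le L\le1/2$ and $0<\epsilon\le1/16$. Suppose $R(L+\epsilon)/\epsilon\ge\log^C(R/\epsilon)$ for a large absolute constant $C$. Consider learners with real-valued output that have expected hinge loss at most $L+\epsilon$ whenever some $f$ with $\|\mathbf w\|^2+b^2\le R^2$ has hinge risk at most $L$. The least budget of such a learner is $\tilde\Theta(R^4(L+\epsilon)^3/\epsilon^4)$.*

*Proof.* For the lower bound, take $p=L/2+\epsilon$ and $\gamma=4\epsilon/(Rp)$ in Theorem 4.2. Let $f$ be the separator in (1.1). The function $1+Rf/2$ has norm at most $R$ and no loss on positive examples. Its hinge risk is at most $p(2-R\gamma/2)=L$.

A real prediction has hinge loss at least twice the error of its randomized rounding, as in step 4 of Algorithm 1. Below the budget of Theorem 4.2, its expected loss is thus at least $2p-\mathrm{negl}>L+\epsilon$.

For the upper bound, run SGD on the hinge loss with features $(\phi,1)$, starting from zero. Use step size $\theta=\epsilon/(16(L+\epsilon))$ and $N=\lceil2R^2/(\theta\epsilon)\rceil$ examples. Let $M$ be the number of updates, and let $H$ and $H^*$ be the total losses of the algorithm and of $f$. The usual telescoping of the squared distance to $f$, and then to $2f$, gives
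$$H\le H^*+R^2/(2\theta)+\theta M,\qquad(1-\theta)M\le2H^*+2R^2/\theta .$$
Hence $M\le4H^*+2\epsilon N$, and a uniformly random iterate has expected loss at most $L+\epsilon/2$.

The losses of $f$ lie in $[0,2R]$. By the Chernoff bound, $H^*\le2LN+2R\ln(2/\epsilon)$ with probability at least $1-\epsilon/2$. If $M$ exceeds the resulting bound, which is $\tilde O((L+\epsilon)N)$, abort and predict $0$. This adds at most $\epsilon/2$ to the expected loss. The budget is $\tilde O((L+\epsilon)N^2)$. ∎

## 6 Conclusions and Future Work

Up to logarithmic factors, test error $p$ at margin $\gamma$ costs $(1-2p)^2/(p\gamma^4)$ evaluations. On worst-case unbalanced data, every solver stays at the accuracy of the majority class until it has spent nearly the perceptron's budget. Working sets, caching, unlimited data and random features do not shorten this plateau.

The results count evaluations, and are not running-time lower bounds for algorithms that read the coordinates of training points or design their own landmarks and frequencies. The logarithmic factors are large and have not been optimized. It remains open whether the early part of the curve can be attained with kernel evaluations alone, and how far the lower bound extends to learned landmarks.
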